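# How Fast Can the Update Constraint of an Adaptive Filter Shrink? An Exact Test for Regular Sequences in Smooth I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust adaptive filters can be designed by bounding the squared norm of each update by a sequence $\{\delta_i\}$. We ask for which sequences some causal filter, of unlimited complexity, can obey the bound from some time on and still converge to the true system. The system is time-invariant, the input is stationary and weakly dependent with finite fourth moments, and the noise is i.i.d. with a known smooth density, possibly heavy-tailed. Under a monotonicity condition on the tail sums of $\sqrt{\delta_i}$, we give a necessary and sufficient series test. In particular, let $\lambda$ be the smallest eigenvalue of the Fisher information matrix, let $m$ be its multiplicity, and let $\delta_i=(2\log\log i+c\log\log\log i)/(4\lambda i^3)$. If $c>2m+1$, a randomized filter succeeds almost surely and is asymptotically efficient. If $c\le 2m+1$, every filter fails with probability one for almost every system. We also find the exact asymptotic tradeoff between mean-square update and mean-square misalignment for a random system whose minimum mean-square error is asymptotic to a constant times $1/i$.**

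***Index Terms*—Adaptive filtering, almost sure convergence, impulsive noise, law of the iterated logarithm, robust filtering, update constraint.**

## I. Introduction

A filter that can move only a little at each iteration cannot be thrown far by a single impulse. Rey Vega, Rey, Benesty, and Tressens [1] turned this observation into a design method, in which a cost function is optimized subject to

$$\|\hat{\mathbf w}_i-\hat{\mathbf w}_{i-1}\|^2\le\delta_{i-1}.\tag{1}$$

The method yields the robust variable step-size NLMS (RVSS-NLMS) algorithm and an affine projection version [2]. In the model of [1], $E[\delta_i]$ has order $i^{-2}$, and the misalignment is shown to vanish by using the divergence of $\sum\sqrt{E[\delta_i]}$.

The method leaves the delta sequence free, and a smaller sequence gives a stronger guarantee. How small can it be before identification becomes impossible for *every* algorithm?

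The sum of the update norms need not diverge. For example, iterate averaging [3] produces updates whose typical sizes are summable. The relevant quantity is then the distance that the filter may still travel,

$$\rho_i=\sum_{k\ge i}\sqrt{\delta_k}.\tag{2}$$

A filter that obeys (1) and converges to the true system lies within $\rho_i$ of it at every time $i$. The closest earlier results are therefore lower bounds on time-uniform error, due to Farrell [4] and to Duchi and Haque [5]. They give the order $\sqrt{\log\log i/i}$. For the sample mean, Kolmogorov's test [6] describes the admissible error bounds exactly.

Constraint (1) asks for more than an error bound, because the balls of radius $\rho_i$ around the estimates must be nested. The filter thus faces a pursuit problem. Pursuit of a scalar Brownian motion has been studied with bounded velocity [7] and with least energy [8]. Reaching a random terminal value along an adapted path of integrable speed is treated in [9]. To our knowledge, no exact criterion is known for (1).

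We give such a criterion for a stationary input and smooth i.i.d. noise, when $\sqrt i\,\rho_i$ increases to infinity. Section II states the assumptions and results. Section III proves the impossibility part, and Section IV constructs a matching filter. Section V completes the test and shows that, for white input and at least two taps, it is strictly more demanding than Kolmogorov's. Section VI treats a mean-square version of (1), and Section VII discusses the scope of the construction.

We use the following notation. The unknown system is $\mathbf w\in\mathbb R^M$, and the observations are the regressors $\mathbf x_i$ and the outputs $d_i=\mathbf x_i^T\mathbf w+v_i$. A *filter* is any sequence in which $\hat{\mathbf w}_i$ is a measurable function of $(\mathbf x_k,d_k)_{k\le i}$ and of an independent random seed. We write $t_+=\max(t,0)$. The positive constants $C$ and $c_0$ depend only on the laws of the input and noise, and may change from line to line. Constants in almost sure $O(\cdot)$ bounds may be random. Formulas and monotonicity conditions for sequences are meant for all large indices.

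## II. Feasible and Blocking Delta Sequences

### A. Assumptions

**A1)** The process $\{\mathbf x_i\}$ is strictly stationary, $E\|\mathbf x_1\|^4<\infty$, $\mathbf R=E[\mathbf x_1\mathbf x_1^T]$ is positive definite, and

$$E\Big\|\sum_{k=1}^i(\mathbf x_k\mathbf x_k^T-\mathbf R)\Big\|^2\le Ci.$$

**A2)** The noise is i.i.d. and independent of the input. Its pdf $p$ is positive and three times continuously differentiable. The score $\psi=-p'/p$ has bounded first and second derivatives, and $E[\psi(v_1)^4]<\infty$.

Both laws are known and do not depend on $\mathbf w$. The regressors need not be independent: A1) holds for a tapped delay line fed by a stable Gaussian autoregression. Assumption A2) covers Gaussian noise, the Gaussian mixture used for impulsive noise in [1], and Cauchy noise.

Integration by parts gives $E[\psi(v_1)]=0$ and $E[\psi'(v_1)]=E[\psi(v_1)^2]=:\mathcal I$. The Fisher information matrix is $\mathbf J=\mathcal I\mathbf R$. Let $\lambda$ be its smallest eigenvalue and $m$ the multiplicity of $\lambda$. For white input, $m=M$.

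We will use the sums

$$\mathbf S_i=\sum_{k\le i}\mathbf x_k\psi(v_k),\qquad \mathbf H_i=\sum_{k\le i}\mathbf x_k\mathbf x_k^T\psi'(v_k).$$

Given the input, their terms are independent. Hence A1) and A2) imply

$$E\|\mathbf S_{i+l}-\mathbf S_i\|^4\le Cl^2,\qquad E\|\mathbf H_i-i\mathbf J\|^2\le Ci.\tag{3}$$

### B. Main Results

A filter *succeeds* in a realization if $\hat{\mathbf w}_i\to\mathbf w$ and (1) holds for all but finitely many $i$. We call a deterministic sequence $\{\delta_i\}$

- *feasible* if one filter succeeds with probability one for every $\mathbf w$;
- *blocking* if each filter succeeds with probability zero for Lebesgue-almost every $\mathbf w$.

Both kinds of exception are needed. A filter that obeys (1) from the start stays within $\rho_0$ of its initial value, and a constant filter succeeds for one system.

Define

$$\Phi_i=\sqrt{\lambda i}\,\rho_i,\qquad f(t)=t^{2m-1}e^{-t^2/2}.$$

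*Theorem 1:* Assume A1) and A2). Suppose that $\rho_i<\infty$ and that $\Phi_i$ is nondecreasing and tends to infinity. Then $\{\delta_i\}$ is feasible if

$$\sum_i\frac{\Phi_i^{\,2m-1}e^{-\Phi_i^2/2}}{i}<\infty,\tag{4}$$

and it is blocking otherwise.

*Theorem 2:* Assume A1) and A2). Let $\phi_i$ be nondecreasing, tend to infinity, and satisfy $\sum_i f(\phi_i)/i<\infty$. Then $\delta_i=\phi_i^2/(4\lambda i^3)$ is feasible. The successful filter can be chosen asymptotically efficient: for every $\mathbf w$, $\sqrt i(\hat{\mathbf w}_i-\mathbf w)$ converges in distribution to $\mathcal N(\mathbf 0,\mathbf J^{-1})$.

We will often use that $f$ is eventually decreasing, and that $f(t\pm1/t)/f(t)$ has a finite positive limit as $t\to\infty$.

### C. Comparison of Two Sequences

*Lemma 1:* Let $\delta_i'>0$, and suppose that the tail sums (2) of $\{\delta_i'\}$ and $\{\delta_i\}$ satisfy $\rho_i'\le\rho_i<\infty$ for large $i$. If $\{\delta_i'\}$ is feasible, so is $\{\delta_i\}$. If $\{\delta_i\}$ is blocking, so is $\{\delta_i'\}$.

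*Proof:* Given a filter $\hat{\mathbf w}_i'$, define a path by $\Gamma(\rho_i')=\hat{\mathbf w}_i'$ and linear interpolation. For large $i$, put $\hat{\mathbf w}_i=\Gamma(\rho_i)$. This is causal because $\rho_i\ge\rho_i'$. Whenever the first filter succeeds for $\{\delta_i'\}$, the path is 1-Lipschitz near zero and $\Gamma(0+)=\mathbf w$. The second filter then succeeds for $\{\delta_i\}$. □

## III. Almost Sure Failure When the Series Diverges

This section proves the blocking part of Theorem 1. We construct a bounded function of the state whose expectation must decrease, unless the filter is already out of reach of the system.

### A. Normalized Lag

Take any filter and any $N$, and freeze the filter just before its first violation of (1) after time $N$. If the original filter succeeds, one of these countably many frozen filters converges to $\mathbf w$. We may therefore assume that (1) holds surely for $i>N$.

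Draw $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$ independently of the input, noise, and seed. By Fubini's theorem, it suffices to prove that $P[\hat{\mathbf w}_i\to\mathbf w]=0$ under the joint law.

Let $\boldsymbol\Pi$ be an $m\times M$ matrix with orthonormal rows and $\boldsymbol\Pi\mathbf J=\lambda\boldsymbol\Pi$. We observe the filter at the times $j^2$. For large $j$, put

$$\mathbf z_j=\frac{\boldsymbol\Pi\mathbf S_{j^2}}{j\sqrt\lambda},\qquad 
\mathbf b_j=j\sqrt\lambda\,\boldsymbol\Pi(\mathbf w-\hat{\mathbf w}_{j^2})+\mathbf z_j,$$

$$a_j=\Phi_{j^2},\qquad y_j=\|\mathbf b_j\|-a_j.$$

The vector $\mathbf b_j$ is the normalized lag of the filter behind $\mathbf w+(j^2\mathbf J)^{-1}\mathbf S_{j^2}$, in the least excited directions. Direct substitution gives

$$\frac{j}{j+1}\mathbf b_{j+1}=\mathbf b_j+\boldsymbol\Delta_j-j\sqrt\lambda\,\boldsymbol\Pi(\hat{\mathbf w}_{(j+1)^2}-\hat{\mathbf w}_{j^2}),\tag{5}$$

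where

$$\boldsymbol\Delta_j=\mathbf n_j-\frac{2j+1}{(j+1)^2}\mathbf z_j,\qquad 
\mathbf n_j=\frac{j\,\boldsymbol\Pi(\mathbf S_{(j+1)^2}-\mathbf S_{j^2})}{(j+1)^2\sqrt\lambda}.$$

By (1), the last term of (5) has norm at most

$$j\sqrt\lambda\,(\rho_{j^2}-\rho_{(j+1)^2})=a_j-\frac{j}{j+1}a_{j+1}.$$

Thus, whatever the filter does,

$$y_{j+1}\ge(1+1/j)\big(\|\mathbf b_j+\boldsymbol\Delta_j\|-a_j\big).\tag{6}$$

We also have $E\|\mathbf z_j\|^2=m$ and, by (3),

$$E\|\mathbf z_j\|^4\le C,\qquad E\|\mathbf n_j\|^4+E\|\boldsymbol\Delta_j\|^4\le Cj^{-2}.\tag{7}$$

### B. A Bounded Potential

For $a\ge2$, $r\ge0$, $y\in\mathbb R$, and $\mathbf b\in\mathbb R^m$, define

$$h_a(r)=\frac{a^{2m-1}e^{-(r-a)^2/2}}{(1+a^2r^2)^{m/2}},\qquad 
F_a(y)=\int_{(y+a)_+}^\infty r\,h_a(r)\,dr,$$

and put $G_a(\mathbf b)=F_a(\|\mathbf b\|-a)$. Appendix A proves the following properties.

*Lemma 2:* The following hold with constants depending only on $m$.

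1. $F_a$ is nonincreasing, $0\le F_a\le C$, $F_a'$ is Lipschitz, and $(1+y^2)(|F_a'(y)|+|F_a''(y)|)\le C$ for $y\ne-a$.
2. $\nabla G_a$ and $\nabla^2G_a$ are bounded by $C$, and $\nabla^2G_a$ is $C$-Lipschitz.
3. $|F_{a'}(y)-F_a(y)|\le C(1/a-1/a')$ for $a'\ge a$.
4. With $y=\|\mathbf b\|-a$,

$$\operatorname{Tr}\nabla^2G_a(\mathbf b)+yF_a'(y)\le-c_0f(a)\,\mathbb 1\{\|\mathbf b\|\le3a/2\}.\tag{8}$$

### C. Decrease of the Potential

Write $a=a_j$. By part 1 of Lemma 2,

$$F_a((1+1/j)y)\le F_a(y)+yF_a'(y)/j+C/j^2,$$

and $y\mapsto yF_a'(y)$ is $C$-Lipschitz. Combining this with (6) and parts 2 and 3, we obtain

$$\begin{aligned}F_{a_{j+1}}(y_{j+1})\le{}&F_a(y_j)+\nabla G_a(\mathbf b_j)^T\boldsymbol\Delta_j+\tfrac12\boldsymbol\Delta_j^T\nabla^2G_a(\mathbf b_j)\boldsymbol\Delta_j+\frac{y_jF_a'(y_j)}{j}\\&+C\Big(\|\boldsymbol\Delta_j\|^3+\frac{\|\boldsymbol\Delta_j\|}{j}+\frac1{j^2}+\frac1{a_j}-\frac1{a_{j+1}}\Big).\end{aligned}\tag{9}$$

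Condition on $\mathbf w$, the seed, the entire input, and $v_1,\dots,v_{j^2}$. This fixes $\mathbf b_j$ and $\mathbf z_j$. The vector $\mathbf n_j$ then has mean zero and covariance

$$\frac{j^2\mathcal I}{(j+1)^4\lambda}\sum_{j^2<k\le(j+1)^2}\boldsymbol\Pi\mathbf x_k\mathbf x_k^T\boldsymbol\Pi^T.$$

By A1), this covariance differs from $(2/j)\mathbf I$ by $O(j^{-3/2})$ in $L^1$. Using (7), the quadratic term in (9) therefore has expectation

$$j^{-1}E[\operatorname{Tr}\nabla^2G_a(\mathbf b_j)]+O(j^{-3/2}).$$

Only $\mathbf z_j$ contributes to the expectation of the linear term. We claim that

$$E[\nabla G_a(\mathbf b_j)^T\mathbf z_j]=O(1/j).\tag{10}$$

Here we use that the filter does not know $\mathbf w$. The argument is the integration by parts behind the van Trees inequality [10].

Let $i=j^2$. Given the input and seed, the joint pdf of $(\mathbf w,d_1,\dots,d_i)$ is

$$Q\propto e^{-\|\mathbf w\|^2/2}\prod_{k\le i}p(d_k-\mathbf x_k^T\mathbf w),$$

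so that $\nabla_{\mathbf w}Q=(\mathbf S_i-\mathbf w)Q$. With the data held fixed, $\hat{\mathbf w}_i$ does not depend on $\mathbf w$, and $\partial\mathbf S_i/\partial\mathbf w=-\mathbf H_i$. Hence

$$\frac{\partial\mathbf b_j}{\partial\mathbf w}=\frac{\boldsymbol\Pi(i\mathbf J-\mathbf H_i)}{j\sqrt\lambda}.$$

By (3), this matrix has expected norm at most $C$. The field $\mathbf g=\boldsymbol\Pi^T\nabla G_a(\mathbf b_j)$ is thus bounded, and its partial derivatives in $\mathbf w$ are bounded in $L^1$. Since $\mathbf gQ$ and its partial derivatives in $\mathbf w$ are integrable, the integral of its divergence is zero. This gives

$$E[\mathbf g^T\mathbf S_i]=E[\mathbf g^T\mathbf w]-E[\operatorname{div}_{\mathbf w}\mathbf g]=O(1).$$

Division by $j\sqrt\lambda$ proves (10).

Let $P_j=P[\|\mathbf b_j\|\le3a_j/2]$. Taking expectations in (9) and using (7), (8), and (10), we arrive at

$$E[F_{a_{j+1}}(y_{j+1})]\le E[F_{a_j}(y_j)]-\frac{c_0f(a_j)}{j}P_j+C\Big(j^{-3/2}+\frac1{a_j}-\frac1{a_{j+1}}\Big).$$

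The last term is summable and the potential is bounded. Therefore $\sum_jf(a_j)P_j/j<\infty$.

For large $j$, the terms of (4) with $j^2\le i<(j+1)^2$ add up to at most $3f(a_j)/j$. If the series in (4) diverges, then $\sum_jf(a_j)/j=\infty$, and consequently $\liminf_jP_j=0$.

On the event $\hat{\mathbf w}_i\to\mathbf w$, we have $\|\mathbf w-\hat{\mathbf w}_{j^2}\|\le\rho_{j^2}$, and so $\|\mathbf b_j\|\le a_j+\|\mathbf z_j\|$. It follows that

$$P[\hat{\mathbf w}_i\to\mathbf w]\le P_j+P[\|\mathbf z_j\|>a_j/2]\le P_j+4m/a_j^2.$$

The right-hand side has lower limit zero. This proves the blocking part of Theorem 1. □

## IV. A Filter That Attains the Limit

This section proves Theorem 2. As in the two-path echo canceler [11], an unconstrained estimator runs in the background. The constrained filter pursues it.

### A. Background Estimator

The following lemma is obtained from standard tools in Appendix B.

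*Lemma 3:* Under A1) and A2), there are a filter $\bar{\mathbf w}_i$ and a number $\epsilon\in(0,1/2)$ with the following property. For every $\mathbf w$, an extension of the probability space carries a standard $M$-dimensional Brownian motion $\mathbf W$ such that, almost surely,

$$\bar{\mathbf w}_i-\mathbf w=\mathbf J^{-1/2}\mathbf W(i)/i+O(i^{-1/2-\epsilon}).$$

We work in logarithmic time $s=\log i$. Put

$$\mathbf K=\mathbf J/\lambda,\qquad\kappa=\|\mathbf K\|,\qquad\mathbf X(s)=\mathbf K^{-1/2}e^{-s}\mathbf W(e^s),$$

where $\|\mathbf K\|$ is the spectral norm. The oscillation of $\mathbf W$ on $[i,i+1]$ is almost surely $O(\sqrt{\log i})$. Hence

$$\sqrt\lambda\,(\bar{\mathbf w}_{\lfloor e^s\rfloor}-\mathbf w)=\mathbf X(s)+O(e^{-(1/2+\epsilon)s}).\tag{11}$$

The Gaussian process $\mathbf X$ has covariance $\mathbf K^{-1}e^{-\max(s,s')}$. Its increments are therefore independent, and

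$$d\mathbf X=e^{-s/2}\mathbf K^{-1/2}d\mathbf B\tag{12}$$

for a process $\mathbf B$ that is a standard Brownian motion in its own filtration.

### B. Pursuit Rule

In keeping with [1], the velocity is found by optimizing a quadratic function over a ball. For $a\ge2$, $a^{-2}\le\theta\le1/4$, and $\mathbf b\in\mathbb R^M$, define

$$\mathbf D=a^{-2}\mathbf I+\theta(\mathbf K-\mathbf I),\qquad 
U(\mathbf b)=\max_{\|\mathbf u\|\le a}\Big\{\mathbf u^T\mathbf K\mathbf b-\tfrac12\mathbf u^T\mathbf D\mathbf u\Big\}.\tag{13}$$

Let $\mathbf u(\mathbf b)$ be the maximizer. By strong concavity, it is $\kappa a^2$-Lipschitz and $\nabla U=\mathbf K\mathbf u$. The term in $\theta$ reserves most of the available speed for the least excited directions.

To analyze this rule, put

$$V(\mathbf b)=U(\mathbf b)-\tfrac12\mathbf b^T\mathbf K\mathbf b+\kappa(\|\mathbf b\|-a)_+^2,$$

and let $\pi$ be the probability law with pdf proportional to $e^{-V}$. The diffusion

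$$d\mathbf b=-\tfrac12\mathbf K^{-1}\nabla V(\mathbf b)\,ds+\mathbf K^{-1/2}d\mathbf B\tag{14}$$

has Lipschitz drift and generator $\frac12e^V\operatorname{div}(e^{-V}\mathbf K^{-1}\nabla\,\cdot)$. It is thus reversible with respect to $\pi$. Inside the ball $\|\mathbf b\|\le a$, its drift is $(\mathbf b-\mathbf u(\mathbf b))/2$.

*Lemma 4:* Start (14) with law $\pi$. Uniformly in $a$, $\theta$, $s$, and $T$,

$$P\Big[\sup_{0\le s\le T}\|\mathbf b(s)\|\ge a\Big]\le C(1+T)\theta^{-M/2}f(a),\tag{15}$$

$$E[\min(1,\|\mathbf b(s)\|)]\le C\sqrt\theta.\tag{16}$$

The proof, in Appendix C, explains the exponent $2m-1$. In the $m$ least excited directions, the lag concentrates in a region of radius $1/a$, which contributes a factor $a^m$. It escapes through a sphere of radius $a$, which contributes $a^{m-1}$.

### C. Definition of the Filter

Replacing $\phi_i$ by $\min(\phi_i,2\sqrt{\log\log i})$ preserves the hypotheses of Theorem 2 and tightens the constraint. We make this replacement. For large $k$, put

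$$A_k=\phi_{\lfloor\exp(k^2)\rfloor},\qquad a_k=A_k-1/A_k.$$

Then $A_k^2\le8\log k$. Grouping the terms of $\sum f(\phi_i)/i$ according to $(k-1)^2<\log i\le k^2$ shows that $\sum_kkf(a_k)<\infty$. We can therefore choose $\theta_k\to0$ so slowly that $\theta_k\ge a_k^{-2}$ and

$$\sum_kk\,\theta_k^{-M/2}f(a_k)<\infty.\tag{17}$$

Let $\mathbf u_k$ and $\pi_k$ correspond to $(a_k,\theta_k)$. The seed supplies vectors $\boldsymbol\zeta_k\sim\pi_k$, independent of the data and of $\mathbf W$.

Stage $k$ runs over $k^2\le s\le(k+2)^2$. Its position $\mathbf q_k$ solves the ordinary differential equation

$$\mathbf q_k'(s)=\frac{e^{-s/2}}{2\sqrt\lambda}\mathbf u_k(\boldsymbol\beta_k(s)),\qquad 
\boldsymbol\beta_k(s)=\sqrt\lambda\,e^{s/2}\big(\bar{\mathbf w}_{\lfloor e^s\rfloor}-\mathbf q_k(s)\big).\tag{18}$$

The initial value is fixed by $\boldsymbol\beta_k(k^2)=\boldsymbol\zeta_k$. Consecutive stages overlap, and we pass gradually from each to the next. For $(k+1)^2\le s\le(k+2)^2$, let

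$$\mathbf q(s)=(1-t)\mathbf q_k(s)+t\,\mathbf q_{k+1}(s),\qquad t=\frac{s-(k+1)^2}{2k+3}.\tag{19}$$

The path $\mathbf q$ is continuous and causal. The filter is $\hat{\mathbf w}_i=\mathbf q(\log i)$ for large $i$, and zero before that.

### D. Convergence and Size of the Updates

Let $\mathbf b_k$ solve (14) during stage $k$, with parameters $(a_k,\theta_k)$, initial value $\boldsymbol\zeta_k$, and the Brownian motion of (12). By (15), (17), and the Borel–Cantelli lemma, almost surely $\|\mathbf b_k\|<a_k$ throughout stage $k$ for all large $k$. For these $k$,

$$e^{-s/2}\mathbf b_k(s)=e^{-k^2/2}\boldsymbol\zeta_k+\mathbf X(s)-\mathbf X(k^2)-\frac12\int_{k^2}^se^{-t/2}\mathbf u_k(\mathbf b_k(t))\,dt.$$

By (11) and (18), $\boldsymbol\beta_k$ satisfies the same equation up to an error $O(e^{-(1/2+\epsilon)k^2})$. The stage has length $4k+4$. Gronwall's inequality, applied to $e^{-s/2}\|\boldsymbol\beta_k-\mathbf b_k\|$, gives

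$$\sup_s\|\boldsymbol\beta_k(s)-\mathbf b_k(s)\|=O\Big(e^{-\epsilon k^2+(2k+2)(1+\kappa a_k^2)}\Big).\tag{20}$$

This tends to zero because $a_k^2\le8\log k$. In particular, $\|\boldsymbol\beta_k\|\le a_k+1$ for large $k$.

The vector $\sqrt{\lambda i}(\bar{\mathbf w}_i-\hat{\mathbf w}_i)$ is a convex combination of $\boldsymbol\beta_k(\log i)$ and $\boldsymbol\beta_{k+1}(\log i)$. It is almost surely $O(\sqrt{\log\log i})$, so $\hat{\mathbf w}_i\to\mathbf w$. It also tends to zero in probability, by (16) and (20). Lemma 3 then gives asymptotic efficiency.

It remains to verify (1). Differentiating (19), we find for large $k$ and almost every $s$ that

$$2\sqrt\lambda\,e^{s/2}\|\mathbf q'(s)\|\le a_{k+1}+\frac{4(a_{k+1}+1)}{2k+3}\le A_{k+1}\le\phi_{\lfloor e^s\rfloor}.$$

The middle inequality holds because $A_{k+1}^2=o(k)$. Integration over $[\log i,\log(i+1))$ yields

$$\|\hat{\mathbf w}_{i+1}-\hat{\mathbf w}_i\|\le\frac{\phi_i}{2\sqrt\lambda\,i^{3/2}}=\sqrt{\delta_i}$$

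for all large $i$, almost surely. This proves Theorem 2. □

## V. The Exact Test and Its Consequences

### A. End of the Proof of Theorem 1

Suppose that (4) holds. Put $\Psi_i=\min(\Phi_i,2\sqrt{\log\log i})$, so that $\sum f(\Psi_i)/i<\infty$. Define

$$\phi_i=\Psi_j-1/\Psi_j\qquad\text{for } j^2\le i<(j+1)^2.$$

Each such block contributes at most $Cf(\Psi_j)/j$ to $\sum f(\phi_i)/i$. By Theorem 2, $\delta_i'=\phi_i^2/(4\lambda i^3)$ is feasible. Splitting its tail sum at the index $i^2$, we obtain

$$\sqrt{\lambda i}\,\rho_i'\le\Psi_i-1/\Psi_i+O\big(\sqrt{\log\log i/i}\big)\le\Phi_i$$

for large $i$. Lemma 1 shows that $\{\delta_i\}$ is feasible. □

### B. The Critical Sequence

*Corollary 1:* Assume A1) and A2), and let

$$\delta_i=\frac{2\log\log i+c\log\log\log i}{4\lambda i^3}.\tag{21}$$

If $c>2m+1$, this sequence is feasible with an asymptotically efficient filter. If $c\le2m+1$, it is blocking.

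*Proof:* Let $\phi_i^2$ be the numerator in (21). Up to bounded factors,

$$\frac{f(\phi_i)}{i}\asymp\frac{(\log\log i)^{(2m-1-c)/2}}{i\log i},$$

which is summable exactly when $c>2m+1$. Theorem 2 gives the first claim.

For the second, $\phi_k\le\phi_i+O(\log(k/i)/\log i)$ uniformly in $k\ge i$. Hence

$$\Phi_i\le\phi_i+O(1/\log i)\le\phi_i+1/\phi_i$$

for large $i$. The numbers $(\phi_i+1/\phi_i)/\sqrt{\lambda i}$ eventually decrease to zero, so they are the tail sums of a delta sequence. When $c\le2m+1$, that sequence is blocking by Theorem 1. Lemma 1 finishes the proof. □

Within the family (21), therefore, the constraint either rules out convergence or costs nothing in the limiting distribution.

*Remark:* For white input, the background estimator behaves as $\mathbf w+\mathbf W(i)/(i\sqrt\lambda)$. Kolmogorov's test [6, Sec. 4.12] states that, for $\phi$ increasing to infinity, $\|\mathbf W(t)\|\le\sqrt t\,\phi(t)$ eventually, almost surely, if and only if

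$$\int^\infty\phi(t)^Me^{-\phi(t)^2/2}\,\frac{dt}{t}<\infty.$$

For (21), it follows that $\|\bar{\mathbf w}_i-\mathbf w\|\le\rho_i$ eventually whenever $c>M+2$. If $M\ge2$ and $M+2<c\le2M+1$, the accuracy required by the constraint is thus attainable, but the sequence is blocking. No lower bound on estimation error alone can yield Theorem 1.

### C. Data-Dependent Delta Sequences

The sequence in [1] is computed from the data. The next statement concerns the updates themselves, so it applies to every such rule.

*Corollary 2:* Assume A1) and A2). For each filter and almost every $\mathbf w$, almost surely on the event $\hat{\mathbf w}_i\to\mathbf w$,

$$\limsup_{i\to\infty}\frac{i^3\|\hat{\mathbf w}_{i+1}-\hat{\mathbf w}_i\|^2}{\log\log i}\ge\frac1{2\lambda}.$$

Some asymptotically efficient filter converges almost surely and satisfies the reverse inequality almost surely, for every $\mathbf w$.

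*Proof:* A convergent realization with a smaller upper limit is a success for (21) with $c=0$, which is blocking. For the last claim, take $c=2m+2$. □

## VI. Mean-Square Version of the Constraint

A bound on $E[\delta_i]$ limits only the mean-square update. In that case the iterated logarithm disappears, and there is a gradual tradeoff with accuracy.

In this section, $\mathbf w$ is random with finite second moment, and A1) and A2) are not needed. Let $\boldsymbol\mu_i$ be the posterior mean of $\mathbf w$ at time $i$, and put

$$\varepsilon_i=E\|\mathbf w-\boldsymbol\mu_i\|^2,\qquad\xi_i=E\|\mathbf w-\hat{\mathbf w}_i\|^2,\qquad r_i^2=E\|\hat{\mathbf w}_i-\hat{\mathbf w}_{i-1}\|^2.$$

*Theorem 3:* Suppose that $i\varepsilon_i\to\tau\in(0,\infty)$. If a filter satisfies $\xi_i\to0$ and $\limsup i^3r_i^2\le\gamma<\infty$, then $\gamma\ge\tau$ and

$$\limsup_{i\to\infty}i\,\xi_i\ge\frac{2\tau}{1+\sqrt{1-\tau/\gamma}}.\tag{22}$$

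For each $\gamma\ge\tau$, some filter has $i^3r_i^2\to\gamma$ and attains equality.

*Proof:* Let $L=\limsup i\xi_i$. Minkowski's inequality gives $\sqrt{\xi_i}\le\sum_{k>i}r_k$, so $\tau\le L\le4\gamma$. By the orthogonality property of the posterior mean,

$$\xi_{i-1}-\xi_i=2E[(\boldsymbol\mu_i-\hat{\mathbf w}_i)^T(\hat{\mathbf w}_i-\hat{\mathbf w}_{i-1})]+r_i^2\le2r_i\sqrt{\xi_i-\varepsilon_i}+r_i^2.$$

Summing over the tail gives $L\le2\sqrt{\gamma(L-\tau)}$, that is, $(L-2\gamma)^2\le4\gamma(\gamma-\tau)$. This implies both $\gamma\ge\tau$ and (22).

For equality, choose $\alpha\ge1$ with $\alpha^2\tau/(2\alpha-1)=\gamma$. Apply polynomial-decay averaging [12] to the posterior mean:

$$\hat{\mathbf w}_i=\hat{\mathbf w}_{i-1}+\frac\alpha i(\boldsymbol\mu_i-\hat{\mathbf w}_{i-1}),\qquad\hat{\mathbf w}_0=\mathbf 0.$$

Orthogonality gives

$$\xi_i-\varepsilon_i=(1-\alpha/i)^2(\xi_{i-1}-\varepsilon_i),\qquad r_i^2=(\alpha/i)^2(\xi_{i-1}-\varepsilon_i).$$

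Thus $L_i=i\xi_i$ satisfies

$$L_i=\Big(1-\frac{2\alpha-1+o(1)}{i}\Big)L_{i-1}+\frac{2\alpha\tau+o(1)}{i}.$$

It follows that $L_i\to2\alpha\tau/(2\alpha-1)$ and $i^3r_i^2\to\gamma$. Since $\sqrt{1-\tau/\gamma}=(\alpha-1)/\alpha$, the first limit is the right-hand side of (22). □

For example, a nondegenerate Gaussian prior, Gaussian noise, and i.i.d. zero-mean Gaussian regressors give $\tau=\operatorname{Tr}\mathbf J^{-1}$. At the smallest possible value $\gamma=\tau$, the best mean-square misalignment is twice the unconstrained optimum, a loss of 3 dB.

## VII. Practical Considerations

The filter of Section IV uses $\mathbf R$, the noise pdf, and all past data. Its purpose is to show that the lower bound cannot be improved. The results are asymptotic and concern a time-invariant system, so they do not describe transient or tracking behavior.

The finitely many violations of (1) can be confined to a fixed start-up period, at a small cost in probability. Once the regressors span $\mathbb R^M$, the error $\bar{\mathbf w}_i-\mathbf w$ does not depend on $\mathbf w$. Neither does the error of any stage started after that time. Hence (1) holds after an almost surely finite time that does not depend on $\mathbf w$.

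Given $\eta>0$, choose $N$ so that this time exceeds $N$ with probability at most $\eta$. Freeze the filter just before its first violation after $N$. The resulting filter obeys (1) surely for $i>N$, and it converges with probability at least $1-\eta$ for every system.

## VIII. Conclusion

Under A1) and A2), and when $\sqrt i\,\rho_i$ is finite and increases to infinity, the series (4) decides whether the update constraint is compatible with convergence. The boundary lies at $\delta_i\sim\log\log i/(2\lambda i^3)$, almost a factor $i$ below the order found for the RVSS-NLMS in [1]. Its next term depends on the multiplicity of the smallest input eigenvalue. Immediately above the boundary, asymptotic efficiency is already possible.

## Appendix A: Proof of Lemma 2

Put $g_a(r)=a^{2m-1}r_+(1+a^2r^2)^{-m/2}$, so that

$$F_a(y)=\int_y^\infty e^{-t^2/2}g_a(t+a)\,dt.$$

Write $r=t+a$. The function $g_a$ is continuous and vanishes for $r\le0$.

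For $r\ge a/2$, we have $r\ge1$ and

$$g_a(r)=(a/r)^{m-1}\big(1+(ar)^{-2}\big)^{-m/2}.$$

In this region, $g_a$, $g_a/r$, and their first two derivatives in $r$ are bounded by $C$. At fixed $t$, we have $\partial_a(a/r)=t/r^2$ and $\partial_a(ar)^{-2}=O(a^{-5})$. Hence

$$|\partial_a[g_a(t+a)]|\le C(1+|t|)/a^2.$$

For $0<r<a/2$, all these quantities are bounded by a fixed polynomial in $a$, while $|t|\le a$ and $e^{-t^2/2}\le e^{-a^2/8}$.

These estimates give part 1. They also give $|\partial_aF_a(y)|\le C/a^2$, which is part 3.

Since $rh_a(r)=e^{-t^2/2}g_a(r)$, the same estimates show that

$$(1+r)(h_a+|h_a'|+|h_a''|)\le C.$$

With $r=\|\mathbf b\|$,

$$\nabla G_a=-h_a(r)\mathbf b,\qquad\nabla^2G_a=-h_a(r)\mathbf I-h_a'(r)\mathbf b\mathbf b^T/r.$$

The Hessian is continuous at the origin. Elsewhere, its derivatives are bounded by $C(|h_a'|+r|h_a''|)$. This proves part 2.

Finally, $h_a'/h_a=-(r-a)-ma^2r/(1+a^2r^2)$. The left-hand side of (8) therefore equals

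$$-mh_a-rh_a'-r(r-a)h_a=-\frac{mh_a}{1+a^2r^2}=-mf(a)\frac{e^{ar-r^2/2}}{(1+a^2r^2)^{m/2+1}}.$$

This is always negative. For $r\le3a/2$, the numerator of the last fraction is at least $e^{ar/4}$. The fraction is then bounded below by a positive constant depending only on $m$, which proves part 4. □

## Appendix B: Proof of Lemma 3

We use a one-step estimator, as in [13].

First note that a stationary sequence whose $i$th partial sum has second moment $O(i)$ has partial sums $O(i^{2/3})$ almost surely. Indeed, dyadic chaining bounds the second moment of the largest partial sum up to $n$ by $O(n\log^2n)$, and the Borel–Cantelli lemma applies along powers of two. In particular, $\mathbf H_i/i-\mathbf J=O(i^{-1/3})$.

Choose $\nu$ with $E[\tanh(v_1-\nu)]=0$. Let $\mathbf w_i^0$ minimize the convex function

$$\ell_i(\mathbf z)=\frac1i\sum_{k\le i}\log\cosh(d_k-\mathbf x_k^T\mathbf z-\nu),$$

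with $\mathbf w_i^0=\mathbf 0$ until the regressors span $\mathbb R^M$. By the preceding observation, almost surely $\nabla\ell_i(\mathbf w)=O(i^{-1/3})$, and $\nabla^2\ell_i(\mathbf w)$ tends to a positive multiple of $\mathbf R$. The third derivatives are bounded everywhere by $Ci^{-1}\sum_{k\le i}\|\mathbf x_k\|^3$, which is $O(1)$ by Birkhoff's theorem. Convexity then gives $\mathbf w_i^0-\mathbf w=O(i^{-1/3})$.

Define

$$\bar{\mathbf w}_i=\mathbf w_i^0+(i\mathbf J)^{-1}\sum_{k\le i}\mathbf x_k\psi(d_k-\mathbf x_k^T\mathbf w_i^0).$$

Since $\psi''$ is bounded, Taylor's formula yields

$$\begin{aligned}\bar{\mathbf w}_i-\mathbf w&=(i\mathbf J)^{-1}\mathbf S_i+\big(\mathbf I-(i\mathbf J)^{-1}\mathbf H_i\big)(\mathbf w_i^0-\mathbf w)+O(i^{-2/3})\\&=(i\mathbf J)^{-1}\mathbf S_i+O(i^{-2/3}).\end{aligned}$$

We now use the following special case of Eberlein's strong invariance principle [14, Th. 1]. Let $\mathbf S_i$ be a vector martingale whose increments have covariance $\mathbf J$ and bounded fourth moments. Suppose that, uniformly in $i$,

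$$E\Big\|E\big[(\mathbf S_{i+l}-\mathbf S_i)(\mathbf S_{i+l}-\mathbf S_i)^T\,\big|\,\mathbf S_1,\dots,\mathbf S_i\big]-l\mathbf J\Big\|\le C\sqrt l.$$

Then, on an extended probability space, $\mathbf S_i=\mathbf J^{1/2}\mathbf W(i)+O(i^{1/2-\epsilon})$ almost surely for some $\epsilon>0$.

In our setting, condition first on the entire input and on $v_1,\dots,v_i$. The conditional covariance is then $\mathcal I\sum_{i<k\le i+l}\mathbf x_k\mathbf x_k^T$, so the hypothesis follows from A1) and Jensen's inequality. Reducing $\epsilon$ to at most $1/6$ proves the lemma. □

## Appendix C: Proof of (15) and (16)

Write $\mathbf b=\mathbf b_\parallel+\mathbf b_\perp$, where $\mathbf b_\parallel$ is the orthogonal projection onto the $m$-dimensional kernel of $\mathbf K-\mathbf I$. Also write $\mathbf b=r\boldsymbol\omega$ with $\|\boldsymbol\omega\|=1$.

*Normalizing constant:* Since $\mathbf u^T\mathbf D\mathbf u\ge c_0\theta\|\mathbf u_\perp\|^2$, definition (13) gives

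$$U(\mathbf b)\le a\|\mathbf b_\parallel\|+C\|\mathbf b_\perp\|^2/\theta.$$

Thus $V\le C$ when $\|\mathbf b_\parallel\|\le1/a$ and $\|\mathbf b_\perp\|\le\sqrt\theta$. Consequently,

$$\int e^{-V}d\mathbf b\ge c_0a^{-m}\theta^{M/2}.\tag{23}$$

*Mass near the boundary:* For any $\|\mathbf u\|\le a$, completing the square gives

$$V(\mathbf b)\ge\tfrac12\mathbf u^T(\mathbf K-\mathbf D)\mathbf u-\tfrac\kappa2\|\mathbf b-\mathbf u\|^2+\kappa(r-a)_+^2,\tag{24}$$

where

$$\mathbf u^T(\mathbf K-\mathbf D)\mathbf u\ge\|\mathbf u\|^2+c_0\|\mathbf u_\perp\|^2-1.$$

For $r\ge a-1$, the choice $\mathbf u=a\boldsymbol\omega$ yields

$$V(\mathbf b)\ge\tfrac12a^2+c_0a^2\|\boldsymbol\omega_\perp\|^2+\tfrac12(r-a)_+^2-C.$$

The integral of $e^{-c_0a^2\|\boldsymbol\omega_\perp\|^2}$ over the unit sphere is at most $Ca^{m-M}$. Moreover,

$$\int_{a-1}^\infty r^{M-1}e^{-(r-a)_+^2/2}\,dr\le Ca^{M-1}.$$

Together with (23), these bounds give

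$$\pi[r\ge a-1]\le C\theta^{-M/2}a^{2m-1}e^{-a^2/2}.\tag{25}$$

*Proof of (15):* We use the forward–backward martingale decomposition of Lyons and Zheng [15]. Let $\chi(\mathbf b)=\chi_0(\|\mathbf b\|-a)$, where $\chi_0$ is a fixed smooth function equal to zero on $(-\infty,-1]$ and to one on $[0,\infty)$. With $\mathcal L$ the generator of (14), put

$$N_s=\chi(\mathbf b(s))-\chi(\mathbf b(0))-\int_0^s\mathcal L\chi(\mathbf b(t))\,dt.$$

Define $\tilde N_s$ in the same way from the reversed path $\mathbf b(T-s)$. By reversibility, each is a martingale in the filtration of its own path, and

$$E[N_T^2]=E[\tilde N_T^2]=T\,E_\pi[\nabla\chi^T\mathbf K^{-1}\nabla\chi]\le CT\,\pi[r\ge a-1].$$

The integrals of $\mathcal L\chi$ cancel in the identity

$$2\big[\chi(\mathbf b(s))-\chi(\mathbf b(0))\big]=N_s-\tilde N_T+\tilde N_{T-s}.$$

If the path starts in $\{r<a-1\}$ and reaches $r=a$, one of the two martingales must therefore reach $2/3$ in absolute value. Doob's inequality and (25) prove (15).

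*Proof of (16):* For $r\le a$, taking $\mathbf u=\mathbf b$ in (24) gives $V\ge(r^2-1)/2$. Using (23), (25), and $\theta\ge a^{-2}$, we see that $\pi[r>a/4]$ is at most a fixed polynomial in $a$ times $e^{-a^2/32}$. In particular,

$$\pi[r>a/4]\le Ca^{-2}\le C\theta.\tag{26}$$

Integration by parts gives $E_\pi[\mathbf b^T\nabla V]=M$. Since $\mathbf b^T\nabla U\ge U\ge0$, we have everywhere

$$\mathbf b^T\nabla V\ge U-\mathbf b^T\mathbf K\mathbf b+2\kappa r(r-a)_+\ge-\kappa a^2.$$

For $r\le a/4$, the choices $\mathbf u=4\mathbf b$ and $\mathbf u=\boldsymbol\omega/\sqrt\theta$ are both allowed in (13). They give, respectively,

$$U\ge2\mathbf b^T\mathbf K\mathbf b-\tfrac12,\qquad U\ge r/\sqrt\theta-\kappa/2.$$

In this region, therefore,

$$\mathbf b^T\nabla V\ge U/2-1/4\ge r/(2\sqrt\theta)-C.$$

Taking expectations, we obtain

$$M\ge\frac{E_\pi[r\,\mathbb 1\{r\le a/4\}]}{2\sqrt\theta}-C-\kappa a^2\pi[r>a/4].$$

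This inequality and (26) prove (16). □
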